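\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pib}{\bar{\pi}_\beta}

\begin{document}

\title[A short proof of the convergence of SGHMC]{A short proof of the non-asymptotic convergence of\\ stochastic gradient Hamiltonian Monte Carlo\\ with discontinuous stochastic gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

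\begin{abstract}
Liang, Neufeld and Zhang bounded the Wasserstein-2 distance between the stochastic gradient Hamiltonian Monte Carlo (SGHMC) algorithm and its target, for non-convex objectives and discontinuous stochastic gradients. We give a short, self-contained proof of their theorem. It covers their whole range of step sizes and gives explicit constants of the same order in the dimension. One application of Girsanov's theorem replaces the reflection coupling theorem on which earlier proofs rest, and no fourth moment of the algorithm is needed. The same argument gives their Wasserstein-1 bound and improves the step size dependence of the expected excess risk from $\eta^{1/4}$ to $\eta^{1/2}$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
\noindent The problem behind this paper is
\[
\operatorname{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E[U(\theta,X)],
\]
where the data $X$ take values in $\R^m$ and $u$ need not be convex. For large $\beta>0$, the measure $\pi_\beta(\rmd\theta)\propto e^{-\beta u(\theta)}\rmd\theta$ puts most of its mass near the global minimizers of $u$, see~\cite{hwang}. One therefore looks for an estimator $\hat\theta$ with small expected excess risk $\E[u(\hat\theta)]-\inf u$ by sampling approximately from $\pi_\beta$.

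Write $h:=\nabla u$, fix a friction coefficient $\gamma>0$, and set $\sigma:=\sqrt{2\gamma/\beta}$. The underdamped Langevin equation
\begin{equation}\label{sde}
\rmd\theta_t=V_t\,\rmd t,\qquad \rmd V_t=-\big(\gamma V_t+h(\theta_t)\big)\,\rmd t+\sigma\,\rmd B_t,
\end{equation}
driven by a $d$-dimensional Brownian motion $B$, preserves the probability measure
\[
\pib(\rmd\theta,\rmd v)\propto\exp\big(-\beta u(\theta)-\beta|v|^2/2\big)\,\rmd\theta\,\rmd v,
\]
whose first marginal is $\pi_\beta$. The SGHMC algorithm~\cite{chen} is the Euler scheme for~\eqref{sde} with step size $\eta$ and with an unbiased estimator $H$ in place of $h$:
\begin{equation}\label{sghmc}
\theta^\eta_{n+1}=\theta^\eta_n+\eta V^\eta_n,\qquad
V^\eta_{n+1}=V^\eta_n-\eta\big(\gamma V^\eta_n+H(\theta^\eta_n,X_{n+1})\big)+\sigma\sqrt\eta\,\xi_{n+1}.
\end{equation}
For non-convex $u$ it was analysed in~\cite{akyildiz,chau,gao} under Lipschitz conditions on $H$. Liang, Neufeld and Zhang~\cite[Theorem 3.1]{lnz} allowed $H$ to be discontinuous, as it is for quantile estimation and for ReLU networks. They proved that the $n$-th iterate is within $\mathcal O(\eta^{1/4}+e^{-c\eta n})$ of $\pib$ in Wasserstein-2 distance.

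We prove this theorem by a shorter route. Girsanov's theorem shows that the law of~\eqref{sde} from one starting point has a square integrable density with respect to the law from any other. This gives a contraction estimate in a few lines. We then follow the distance from the algorithm to $\pib$ over time blocks of fixed length, and obtain one scalar recursion from which all the results follow. Beyond textbook probability, the proof of the theorem takes only the invariance of $\pib$ from the literature.

The following notation is used throughout. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and points of $\R^{2d}$ are written $z=(\theta,v)$. We set $s\wedge t:=\min\{s,t\}$, and $\lceil s\rceil$ is the least integer that is at least $s$. A random vector $Z$ has law $\Law(Z)$ and norms $\|Z\|_p:=(\E|Z|^p)^{1/p}$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $\|Z-Z'\|_p$ over all couplings $Z\sim\mu$, $Z'\sim\nu$.

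\section{Setting and Assumptions}\label{sec:setting}
\subsection{Setting}
Let $u:\R^d\to[0,\infty)$ be continuously differentiable with gradient $h$. Let $H:\R^d\times\R^m\to\R^d$ be measurable, with $\E[H(\theta,X)]=h(\theta)$ for all $\theta$. In~\eqref{sghmc}, the $X_n$ are copies of $X$ and the $\xi_n$ are standard Gaussian vectors in $\R^d$. We write $Z_n:=(\theta^\eta_n,V^\eta_n)$. The initial value $Z_0$ does not depend on $\eta$ and satisfies $\|Z_0\|_2<\infty$. The variables $Z_0,X_1,\xi_1,X_2,\xi_2,\dots$ are independent.

\subsection{Assumptions}
\begin{assumption}\label{a1}
There is $L>0$ with $|h(\theta)-h(\theta')|\le L|\theta-\theta'|$ for all $\theta,\theta'\in\R^d$.
\end{assumption}

\begin{assumption}\label{a2}
There are $a>0$ and $b\ge0$ with $\langle h(\theta),\theta\rangle\ge a|\theta|^2-b$ for all $\theta\in\R^d$.
\end{assumption}

\begin{assumption}\label{a3}
There are $S_0,S_1>0$ with $\E|H(\theta,X)|^2\le S_1|\theta|^2+S_0$ for all $\theta\in\R^d$.
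\end{assumption}

\begin{remark}\label{rmk:tails}
Since $u\ge0$, Assumption~\ref{a2} gives $u(\theta)\ge\int_{1/2}^1\langle h(s\theta),\theta\rangle\,\rmd s\ge\frac38a|\theta|^2-b$. Hence $\pib$ is well defined and its density has Gaussian decay.
\end{remark}

\begin{remark}\label{rmk:lnz}
In~\cite{lnz} the setting is the one above with $\|Z_0\|_4<\infty$, and Assumptions 1--4 there read as follows.
\begin{enumerate}
\item $H=F+G$, where $|G(\theta,x)|\le\bar K_1(x)$ and, for some $\alpha,L_1,L_2>0$,
\[
|F(\theta,x)-F(\theta',x')|\le(1+|x|+|x'|)^\alpha\big(L_1|\theta-\theta'|+L_2|x-x'|\big).
\]
\item $\E|X|^{4(\alpha+1)}<\infty$ and $\E[\bar K_1(X)^2]<\infty$.
\item $\E|H(\theta,X)-H(\theta',X)|\le L|\theta-\theta'|$.
\item $\langle F(\theta,x),\theta\rangle\ge\langle\theta,\bar A(x)\theta\rangle-\bar B(x)$, where $\bar A(x)$ is positive semidefinite, $\bar b:=\E|\bar B(X)|<\infty$, and $\langle\theta,\E[\bar A(X)]\theta\rangle\ge\bar a|\theta|^2$ for some $\bar a>0$.\footnote{This is the form in which the eigenvalue condition of~\cite[Assumption 4]{lnz} is used in the proof of Remark 2.3 there.}
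\end{enumerate}
These conditions imply Assumptions~\ref{a1}--\ref{a3} with the same $L$, a finite $S_0$, and
\[
a=\frac{\bar a}2,\qquad b=\bar b+\frac{\E[\bar K_1(X)^2]}{2\bar a},\qquad S_1=2L_1^2\,\E\big[(1+|X|)^{2\alpha+2}\big].
\]
Moreover, every step size allowed in~\cite{lnz} is at most the number $\eta_{\max}$ in~\eqref{etamax} below.
\end{remark}

\noindent Remark~\ref{rmk:lnz} is proved in Appendix~\ref{app:A}.

\section{Main results and overview}\label{sec:main}
\noindent Our step size restriction is
\begin{equation}\label{etamax}
\eta_{\max}:=\min\Big\{1,\ \frac{\gamma}{2(L+\gamma^2)},\ \frac{\gamma a}{3S_1}\Big\}.
\end{equation}
The three results below share the constants $C_1,C_2,C_3>0$ of Table~\ref{table}, which depend on neither $n$ nor $\eta$.

\begin{theorem}\label{thm:W2}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. For all $\beta>0$, $0<\eta\le\eta_{\max}$ and $n\in\N_0$,
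\[
W_2\big(\Law(\theta^\eta_n,V^\eta_n),\pib\big)\le\sqrt{C_1}\,\eta^{1/4}+\sqrt{C_2}\,e^{-C_3\eta n/2}.
\]
In particular, this distance is at most $\delta>0$ if $\eta\le\min\{\delta^4/(16C_1^2),\eta_{\max}\}$ and $n\ge\log(4C_2/\delta^2)/(C_3\eta)$.
\end{theorem}

By Remark~\ref{rmk:lnz}, this contains~\cite[Theorem 3.1]{lnz}. In the notation used there, one can take $C_2^\star=\sqrt{C_1}$, $C_3^\star=\sqrt{C_2}$ and $C_4^\star=C_3/2$, and the additional term $C_1^\star\eta^{1/2}$ is not needed.\footnote{In~\cite{lnz} the lower bound on $n$ is written with the largest step size permitted for the given accuracy. It has to be read for that step size, since $Z_n\to Z_0$ as $\eta\to0$ with $n$ fixed.} We also recover~\cite[Corollary 3.2]{lnz}.

\begin{corollary}\label{cor:W1}
Under the hypotheses of Theorem~\ref{thm:W2},
\[
W_1\big(\Law(\theta^\eta_n,V^\eta_n),\pib\big)\le C_1\eta^{1/2}+C_2e^{-C_3\eta n}.
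\]
\end{corollary}

The next result removes the term of order $\eta^{1/4}$ from the excess risk bound in~\cite[Theorem 3.3]{lnz}.

\begin{theorem}\label{thm:risk}
Under the hypotheses of Theorem~\ref{thm:W2},
\[
\E[u(\theta^\eta_n)]-\inf u\le\big(L+|h(0)|\big)\big(C_1\eta^{1/2}+C_2e^{-C_3\eta n}\big)+\frac d{2\beta}\log\Big(\frac{eL}a\Big(\frac{\beta b}d+1\Big)\Big).
\]
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\toprule
Constant & Expression & Order in $d$\\
\midrule
$C_1$ & $6\Gamma Q'(Q+2KM)/\varepsilon$ & $e^{\mathcal O(d)}$\\
$C_2$ & $8(M+Q^2)$ & $e^{\mathcal O(d)}$\\
$C_3$ & $\varepsilon/(2T)$ & $e^{-\mathcal O(d)}$\\
\bottomrule
\end{tabular}
\medskip
\caption{The constants, in terms of the quantities defined in~\eqref{c1}, \eqref{c2} and~\eqref{c3}. In the last column, $\E|Z_0|^2=\mathcal O(d)$ and the other parameters are fixed.}
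\label{table}
\end{table}

\subsection{Related papers and discussion}
The closest works are~\cite{lnz} and its predecessors by Akyildiz and Sabanis~\cite{akyildiz}, Chau and R\'asonyi~\cite{chau}, and Gao, G\"urb\"uzbalaban and Zhu~\cite{gao}. Our proof differs from that of~\cite{lnz} in three places.

First, all four papers quote the contraction theorem of Eberle, Guillin and Zimmer~\cite{egz}. Its proof combines reflection and synchronous couplings with a specially constructed concave function of the distance. Proposition~\ref{prop:contraction} takes its place and is proved here in full.

Second, the proof in~\cite{lnz} needs fourth moment bounds for the algorithm, uniformly in time. They take several pages to derive~\cite[Lemma 5.5]{lnz}, and the resulting constant involves $\E[\bar K_1(X)^4]$, although only a second moment is assumed. In our inequality~\eqref{key}, the quadratic weight that multiplies the discretization error is evaluated at a sample from $\pib$. Second moments of the algorithm therefore suffice.

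Third, one recursion for the distance to $\pib$ replaces the interpolated algorithm, the three-term splitting and the telescoping sum over restarted diffusions. Our constants have the same order in $d$ as those in~\cite[Table 1]{lnz}. We do not claim that they are numerically smaller.

The tools we use are known. The Lyapunov function is a simplified form of those in~\cite{egz,msh}. Lemma~\ref{lem:girsanov} is the coupling by change of measure of Guillin and Wang~\cite{gw}. The first case in the proof of Proposition~\ref{prop:contraction} follows Hairer and Mattingly's proof of Harris' theorem~\cite{hm}; drift and minorization arguments were applied to~\eqref{sde} in~\cite{msh}. Costs that multiply a truncated distance by a Lyapunov weight come from~\cite{hms,egz}, and a general theory is developed in~\cite{dmg}. Combining a contraction with a finite-time error bound is standard, see~\cite{de,lwy}. Our contribution is the way these tools are joined: the contraction passes from a transport cost to a weighted total variation norm, and~\eqref{key} passes back.

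Several other results concern neighbouring settings. Wasserstein-1 bounds for kinetic schemes are proved in~\cite{lwy,sw} under strong convexity at infinity, which is not assumed here. A Wasserstein-1 comparison of stochastic gradient descent with momentum and an underdamped diffusion, using second moments of the noise, is given in~\cite{gwxy}. For discontinuous stochastic gradients, Wang and Zhang~\cite{wz} treat a tamed SGHMC algorithm under strong convexity. Ding, Sabanis and Zhang~\cite{dsz} treat the overdamped algorithm under convexity at infinity, in their main example with second moments only.

\section{Applications}\label{sec:appl}
\noindent By Remark~\ref{rmk:lnz}, our results apply whenever the hypotheses of~\cite{lnz} hold; see Section 4 of that paper for quantile estimation and ReLU networks. They also allow data with heavier tails. Let $X=(\mathsf x,\mathsf y)\in\R^d\times\R$ with $\E|\mathsf x|^2+\E|\mathsf y|<\infty$, and suppose that $\mathsf y$ has a conditional density given $\mathsf x$ that is bounded by $c$. For $q\in(0,1)$ and $\lambda_r>0$, regularized quantile regression corresponds to
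\[
U(\theta,X)=\big(q-\mathbf 1_{\{\mathsf y<\langle\theta,\mathsf x\rangle\}}\big)\big(\mathsf y-\langle\theta,\mathsf x\rangle\big)+\lambda_r|\theta|^2,\qquad
H(\theta,X)=2\lambda_r\theta+\big(\mathbf 1_{\{\mathsf y<\langle\theta,\mathsf x\rangle\}}-q\big)\mathsf x.
\]
Dominated convergence gives $\nabla u=\E[H(\cdot,X)]$. Conditioning on $\mathsf x$ gives Assumption~\ref{a1} with $L=2\lambda_r+c\,\E|\mathsf x|^2$. Assumptions~\ref{a2} and~\ref{a3} follow from $|H(\theta,X)-2\lambda_r\theta|\le|\mathsf x|$.

\section{Proof of Main Theorems}\label{sec:proof}
\noindent From now on, Assumptions~\ref{a1}--\ref{a3} hold and $0<\eta\le\eta_{\max}$.

\subsection{The auxiliary process}
The only process we compare the algorithm with is~\eqref{sde}. Its drift $\Phi(\theta,v):=(v,-\gamma v-h(\theta))$ is Lipschitz with constant
\[
\ell:=1+\gamma+L.
\]
Hence, for each starting point $z$, there is a strong solution $Y^z_t=(\theta_t,V_t)$. It is unique in law, and all its moments are bounded on bounded time intervals. We write $P_tf(z):=\E[f(Y^z_t)]$, and $\mu P_t$ for the law at time $t$ when the initial law is $\mu$.

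We use the classical identity $\pib P_t=\pib$, see~\cite[Proposition 6.1]{pav}. It passes from smooth potentials to ours by convolving $u$ with a symmetric mollifier, which approximates both $u$ and $h$ uniformly and preserves Assumption~\ref{a1}.

\subsection{Preliminary estimates}\label{sec:prelim}
Set
\begin{equation}\label{c1}
\begin{gathered}
\Lambda:=4+8\gamma^{-2}+\gamma^2+L,\qquad \lambda:=\frac{\gamma(a\wedge1)}{4\Lambda},\qquad T:=\frac{\log(2\Lambda^2)}\lambda,\qquad \Gamma:=6\ell Te^{2\ell T},\\
u_0:=1+u(0)+|h(0)|^2,\qquad A_0:=\gamma b+S_0+\sigma^2d,\qquad A:=\Lambda(2u_0+A_0/\lambda).
\end{gathered}
\end{equation}
These definitions give $\lambda\le1\le T$ and
\begin{equation}\label{Abig}
A\ge\max\Big\{1,\ |h(0)|^2,\ S_0,\ 2\sigma^2d,\ \frac{b+4d/\beta}{a\wedge1}\Big\}.
\end{equation}
One computation bounds the second moments of both the algorithm and the diffusion.

\begin{lemma}\label{lem:second}
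For all $n\in\N_0$, $t\ge0$ and $z\in\R^{2d}$,
\[
\E|Z_n|^2\le\Lambda^2\,\E|Z_0|^2+A,\qquad \E|Y^z_t|^2\le\Lambda^2e^{-\lambda t}|z|^2+A.
\]
In particular, $\E|Y^z_t|^2\le\frac12|z|^2+A$ for $t\ge T$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\begin{lemma}\label{lem:fourth}
If $1\le t\le2T$, then $\|Y^z_t\|_4^2\le\Gamma^2(A+|z|^2)$. If $Z_\infty\sim\pib$, then $\|Z_\infty\|_4^2\le A$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

To compare two starting points, set
\begin{equation}\label{c2}
\kappa:=8\ell/\sigma,\qquad K:=1+5\kappa\Gamma^2,\qquad M:=3Ae^{24\kappa^2A},\qquad \varepsilon:=\frac A{2M}\le\frac16.
\end{equation}

\begin{lemma}\label{lem:girsanov}
For all $z,z'\in\R^{2d}$ there is a random variable $R>0$ with $\E R=1$ and $\E R^2\le e^{\kappa^2|z-z'|^2}$ such that
\[
P_tf(z')=\E[Rf(Y^z_t)]
\]
for all $t\ge1$ and all Borel functions $f$ of at most quadratic growth.
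\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

The contraction estimate is stated in terms of the weight and the cost
\[
w(z):=M+|z|^2,\qquad \rho(z,z'):=\big(1\wedge K|z-z'|\big)\big(w(z)+w(z')\big).
\]
The test function in it need not be continuous.

\begin{proposition}\label{prop:contraction}
Let $T\le t\le2T$, and let $f$ be Borel with $|f|\le w$. For all $z,z'\in\R^{2d}$,
\[
|P_tf(z)-P_tf(z')|\le(1-\varepsilon)\rho(z,z').
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\subsection{Proof of main results}\label{sec:final}
We group the iterations into blocks of $N:=\lceil T/\eta\rceil$ steps. A block lasts for the time $\tau:=N\eta\in[T,2T]$. Set
\begin{equation}\label{c3}
Q:=\Lambda^2\big(\|Z_0\|_2+\sqrt A\big),\qquad Q':=\big(1+\ell+\sqrt{S_1}\big)Q.
\end{equation}
Over one block we need only the usual strong error bound for an Euler scheme.

\begin{proposition}\label{prop:block}
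For each $n\in\N_0$, there is a coupling of $Z\sim\Law(Z_{n+N})$ and $Y\sim\Law(Z_n)P_\tau$ with
\[
\|Z\|_2\le Q,\qquad\|Y\|_2\le Q,\qquad \|Z-Y\|_2\le\Gamma Q'\sqrt\eta.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:W2} and Corollary~\ref{cor:W1}}]
Let $D_n$ be the infimum of the expectation of $\rho$ over all couplings of $\Law(Z_n)$ and $\pib$. Fix $n$ and put $\nu:=\Law(Z_n)P_\tau$. Integrate Proposition~\ref{prop:contraction} against such a coupling, use $\pib P_\tau=\pib$, and take the infimum. This gives
\begin{equation}\label{tv}
\int w\,\rmd|\nu-\pib|=\sup_{|f|\le w}\int f\,\rmd(\nu-\pib)\le(1-\varepsilon)D_n.
\end{equation}

Take $(Z,Y)$ from Proposition~\ref{prop:block}, and couple $Z_\infty\sim\pib$ maximally with $Y\sim\nu$. That is, given $(Z,Y)$, put $Z_\infty=Y$ with probability $\frac{\rmd(\nu\wedge\pib)}{\rmd\nu}(Y)$, and otherwise draw $Z_\infty$ from the normalization of $(\pib-\nu)^+$. On the latter event, $Y$ and $Z_\infty$ have the sub-probability laws $(\nu-\pib)^+$ and $(\pib-\nu)^+$. So the expectation of $\mathbf 1_{\{Y\ne Z_\infty\}}(w(Y)+w(Z_\infty))$ is the left side of~\eqref{tv}. We claim that
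\begin{equation}\label{key}
\rho(Z,Z_\infty)\le\mathbf 1_{\{Y\ne Z_\infty\}}\big(w(Y)+w(Z_\infty)\big)+|Z-Y|\big(|Z|+|Y|+2Kw(Z_\infty)\big).
\end{equation}
Indeed, $w(Z)\le w(Y)+|Z-Y|(|Z|+|Y|)$, so it remains to bound $(1\wedge K|Z-Z_\infty|)(w(Y)+w(Z_\infty))$. If $Y\ne Z_\infty$, bound the first factor by $1$. If $Y=Z_\infty$, the product is at most $2K|Z-Y|w(Z_\infty)$.

Lemma~\ref{lem:fourth} gives $\|w(Z_\infty)\|_2\le M+A\le2M$. Taking expectations in~\eqref{key} and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{rec}
D_{n+N}\le(1-\varepsilon)D_n+2\Gamma Q'(Q+2KM)\sqrt\eta.
\end{equation}
Now write $n=kN+j$ with $0\le j<N$. Since $\rho(z,z')\le w(z)+w(z')$, Lemmas~\ref{lem:second} and~\ref{lem:fourth} give $D_j\le2(M+Q^2)$. Since $k+1\ge n/N\ge\eta n/(2T)$ and $\varepsilon\le\frac16$, we have $(1-\varepsilon)^k\le\frac65e^{-C_3\eta n}$. Iterating~\eqref{rec} $k$ times therefore yields
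\begin{equation}\label{master}
3D_n\le C_1\eta^{1/2}+C_2e^{-C_3\eta n}.
\end{equation}
Finally, $K\ge1$ and $M\ge1$, so
\begin{equation}\label{compare}
|z-z'|\big(1+|z|+|z'|\big)\le\big(1\wedge|z-z'|\big)\big(1+|z|+|z'|\big)^2\le3\rho(z,z').
\end{equation}
The left side dominates both $|z-z'|$ and $|z-z'|^2$. Hence $W_1(\Law(Z_n),\pib)$ and $W_2(\Law(Z_n),\pib)^2$ are at most $3D_n$, and both bounds follow from~\eqref{master}. For the stated choice of $\eta$ and $n$, each term in the bound of Theorem~\ref{thm:W2} is at most $\delta/2$.
\end{proof}

The excess risk requires one more estimate, which is due to Raginsky, Rakhlin and Telgarsky~\cite{rrt}.

\begin{proposition}\label{prop:gibbs}
We have $\int u\,\rmd\pi_\beta-\inf u\le\frac d{2\beta}\log\big(\frac{eL}a\big(\frac{\beta b}d+1\big)\big)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk}}]
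For $z=(\theta,v)$ and $z'=(\theta',v')$, Assumption~\ref{a1} and~\eqref{compare} give
\[
|u(\theta)-u(\theta')|\le|\theta-\theta'|\big(|h(0)|+L|\theta|+L|\theta'|\big)\le3\big(L+|h(0)|\big)\rho(z,z').
\]
Thus $\E[u(\theta_n^\eta)]-\int u\,\rmd\pi_\beta\le3(L+|h(0)|)D_n$. Now apply~\eqref{master} and Proposition~\ref{prop:gibbs}.
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:setting}}\label{app:A}
\begin{proof}[Proof of Remark~\ref{rmk:lnz}]
Assumption~\ref{a1} follows from (iii) and Jensen's inequality. By (i), (iv) and Young's inequality,
\[
\langle h(\theta),\theta\rangle\ge\bar a|\theta|^2-\bar b-\E[\bar K_1(X)]\,|\theta|\ge a|\theta|^2-b.
\]
By (i), $|H(\theta,x)|\le L_1(1+|x|)^{\alpha+1}|\theta|+H_0(x)$, where $H_0(x):=L_2(1+|x|)^{\alpha+1}+|F(0,0)|+\bar K_1(x)$. This gives Assumption~\ref{a3} with $S_0=2\E[H_0(X)^2]$, which is finite by (ii).

The restriction~\cite[(9)]{lnz} includes $\eta\le1$ and $\eta\le\gamma\bar\lambda/(2K_1)$. Here $\bar\lambda$ is the constant called $\lambda$ in~\cite[Remark 2.4]{lnz}, and $K_1$ is defined in~\cite[(55)]{lnz}. In our notation,
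\[
\bar\lambda=\min\Big\{\frac14,\frac a{L+2L|h(0)|+\gamma^2/2}\Big\},\qquad
2K_1=\frac{\max\big\{16(S_1+\gamma L^2)/\gamma^2,\ 8L+4(1-\bar\lambda)\gamma^2+4\gamma\big\}}{1-2\bar\lambda}.
\]
Thus $\bar\lambda\le\min\{1/4,\,2a/\gamma^2\}$ and $2K_1\ge\max\{16S_1/\gamma^2,\,8L+3\gamma^2\}$. It follows that
\[
\eta\le\min\Big\{1,\ \frac\gamma{32L+12\gamma^2},\ \frac{\gamma a}{8S_1}\Big\}\le\eta_{\max}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:prelim}}\label{app:B}
\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $\cV(z):=u(\theta)+\frac14|\gamma\theta+v|^2+\frac14|v|^2$. We have $|v|^2\le4\cV(z)$, $\gamma^2|\theta|^2\le8\cV(z)$ and $u(\theta)\le u(0)+|h(0)||\theta|+\frac L2|\theta|^2$. Hence
\begin{equation}\label{equiv}
\Lambda^{-1}|z|^2\le\cV(z)\le\Lambda|z|^2+u_0.
\end{equation}
The generator $\mathcal A$ of~\eqref{sde} satisfies
\[
\mathcal A\cV(z)=\langle h(\theta),v\rangle-\tfrac12\langle\gamma\theta+v,h(\theta)\rangle-\tfrac12\langle v,\gamma v+h(\theta)\rangle+\tfrac12\sigma^2d
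=-\tfrac\gamma2\big(\langle\theta,h(\theta)\rangle+|v|^2\big)+\tfrac12\sigma^2d.
\]
One step of~\eqref{sghmc} changes $\gamma\theta+v$ by $-\eta H(\theta,X_{n+1})+\sigma\sqrt\eta\,\xi_{n+1}$. Expand the two squares in $\cV$, and use $u(\theta+\eta v)\le u(\theta)+\eta\langle h(\theta),v\rangle+\frac L2\eta^2|v|^2$ and $|\gamma v+H|^2\le2\gamma^2|v|^2+2|H|^2$. This gives
\[
\E[\cV(Z_{n+1})\mid Z_n=z]\le\cV(z)+\eta\mathcal A\cV(z)+\eta^2\mathcal R(z),\qquad \mathcal R(z):=\tfrac12(L+\gamma^2)|v|^2+\tfrac34\E|H(\theta,X)|^2.
\]
By~\eqref{etamax} and Assumption~\ref{a3}, $0\le\eta\mathcal R(z)\le\frac\gamma4(a|\theta|^2+|v|^2)+S_0$. With Assumption~\ref{a2} and~\eqref{equiv}, we get
\[
\mathcal A\cV\le\mathcal A\cV+\eta\mathcal R\le-\tfrac\gamma4\big(a|\theta|^2+|v|^2\big)+A_0\le-\lambda\cV+\lambda u_0+A_0.
\]
Induction on $n$, using $\lambda\eta\le1$, and It\^o's formula now give, respectively,
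\[
\E\cV(Z_n)\le\E\cV(Z_0)+u_0+A_0/\lambda,\qquad \E\cV(Y^z_t)\le e^{-\lambda t}\cV(z)+u_0+A_0/\lambda.
\]
No second derivative of $u$ is needed, because $t\mapsto\theta_t$ is continuously differentiable. The claims follow from~\eqref{equiv} and $\Lambda^2e^{-\lambda T}=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
We have $|\Phi(z)|\le\ell|z|+|h(0)|$ and $\|B_t\|_4\le\sqrt{2dt}$. Gr\"onwall's lemma and~\eqref{Abig} give, for $1\le t\le2T$,
\[
\|Y^z_t\|_4\le e^{\ell t}\big(|z|+t|h(0)|+\sigma\sqrt{2dt}\big)\le e^{\ell t}\big(|z|+2t\sqrt A\big)\le\Gamma\sqrt{A+|z|^2}.
\]
Next, the vector field $|z|^2z$ has divergence $(2d+2)|z|^2$. Integration by parts, justified by Remark~\ref{rmk:tails}, gives
\[
\frac{2d+2}\beta\,\E|Z_\infty|^2=\int|z|^2\big(\langle\theta,h(\theta)\rangle+|v|^2\big)\,\rmd\pib\ge(a\wedge1)\,\E|Z_\infty|^4-b\,\E|Z_\infty|^2.
\]
Hence $(a\wedge1)\|Z_\infty\|_4^4\le(b+4d/\beta)\|Z_\infty\|_4^2$, and~\eqref{Abig} finishes the proof.
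\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
Let $z=(\theta,v)$, $z'=(\theta',v')$ and $r:=|z-z'|$. Define
\[
p_s:=(1-s)^2\big((1+2s)(\theta'-\theta)+s(v'-v)\big)\quad\text{for }0\le s\le1,\qquad p_s:=0\quad\text{for }s>1.
\]
Then $(p_0,\dot p_0)=z'-z$ and $(p_1,\dot p_1)=0$. Each of $|p_s|$, $|\dot p_s|$ and $|\ddot p_s|$ is at most $6|\theta'-\theta|+4|v'-v|\le8r$.

Write $Y^z_s=(\theta_s,V_s)$. The process $\tilde Y_s:=Y^z_s+(p_s,\dot p_s)$ starts at $z'$ and equals $Y^z_s$ for $s\ge1$. It solves~\eqref{sde} with $B$ replaced by $\tilde B_t:=B_t+\int_0^tg_s\,\rmd s$, where
\[
g_s:=\sigma^{-1}\big(\ddot p_s+\gamma\dot p_s+h(\theta_s+p_s)-h(\theta_s)\big).
\]
The process $g$ is adapted, vanishes for $s>1$, and satisfies $|g_s|\le8\ell r/\sigma=\kappa r$. Set
\[
R:=\exp\Big(-\int_0^1\langle g_s,\rmd B_s\rangle-\frac12\int_0^1|g_s|^2\,\rmd s\Big).
\]
As $g$ is bounded, Girsanov's theorem~\cite[Section 3.5]{ks} shows that $\E R=1$ and that $\tilde B$ is a Brownian motion under $R\,\rmd\mathbb P$. By uniqueness in law, $P_tf(z')=\E[Rf(\tilde Y_t)]=\E[Rf(Y^z_t)]$ for $t\ge1$. Finally, $R^2$ is the product of $\exp(\int_0^1|g_s|^2\rmd s)\le e^{\kappa^2r^2}$ and the analogue of $R$ for $2g$, which has mean one.
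\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Put $Y:=Y^z_t$, $r:=|z-z'|$ and $s:=|z|^2+|z'|^2$. By Lemma~\ref{lem:girsanov},
\[
|P_tf(z)-P_tf(z')|\le J:=\E\big[w(Y)|1-R|\big].
\]

\emph{Case $Kr\ge1$.} Here $\rho(z,z')=2M+s$. Since $R^2\le(1\wedge R)(R+R^2)$ and $r^2\le2s$, the Cauchy--Schwarz inequality gives
\[
1=(\E R)^2\le\E[1\wedge R]\;\E[R+R^2]\le2e^{2\kappa^2s}\,\E[1\wedge R].
\]
Using $|1-R|=1+R-2(1\wedge R)$, then Lemma~\ref{lem:second} and $w\ge M$, we obtain
\[
J=P_tw(z)+P_tw(z')-2\E\big[w(Y)(1\wedge R)\big]\le2M+\frac s2+2A-Me^{-2\kappa^2s}.
\]
If $s\le12A$, then $Me^{-2\kappa^2s}\ge3A$ by the choice of $M$. Otherwise $s/4\ge3A$. In both cases $Me^{-2\kappa^2s}\ge3A-s/4$. As $A=2M\varepsilon$ and $\varepsilon\le\frac14$, we conclude that
\[
J\le2M-A+\tfrac34s\le(1-\varepsilon)(2M+s).
\]

\emph{Case $Kr<1$.} Here $\kappa r\le1$, so $\|1-R\|_2^2\le e^{\kappa^2r^2}-1\le4\kappa^2r^2$. Lemma~\ref{lem:fourth} gives $\|w(Y)\|_2\le M+\Gamma^2(A+|z|^2)\le2\Gamma^2w(z)$. By the Cauchy--Schwarz inequality,
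\[
J\le4\kappa\Gamma^2r\,w(z)\le\tfrac45Kr\,w(z)\le(1-\varepsilon)\rho(z,z').\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:final}}\label{app:C}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $B$ be a Brownian motion independent of $Z_0$, the data and $\xi_1,\dots,\xi_n$. Without changing the law of the algorithm, we may take $\sqrt\eta\,\xi_{n+k+1}=B_{(k+1)\eta}-B_{k\eta}$ for $k\ge0$. Let $(Y_s)$ solve~\eqref{sde} with $Y_0=Z_n$, and put $Z:=Z_{n+N}$ and $Y:=Y_\tau$. By Lemma~\ref{lem:second}, for all $k$ and $s$,
\[
\|Z_k\|_2\le\Lambda\|Z_0\|_2+\sqrt A\le Q,\qquad\|Y_s\|_2\le\Lambda\|Z_n\|_2+\sqrt A\le Q.
\]
The errors $\Delta_k:=H(\theta^\eta_k,X_{k+1})-h(\theta^\eta_k)$ are martingale differences, so they are orthogonal in $L^2$. By Assumption~\ref{a3} and~\eqref{Abig}, each of $\|\Delta_k\|_2$, $\|\Phi(Y_s)\|_2$ and $\sigma\sqrt d$ is at most $Q'$. In particular, $\|Y_s-Y_{k\eta}\|_2\le2Q'\sqrt\eta$ for $k\eta\le s\le(k+1)\eta$.

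The Brownian increments cancel in the difference of the two processes:
\[
Z_{n+j}-Y_{j\eta}=\sum_{k=0}^{j-1}\int_{k\eta}^{(k+1)\eta}\big(\Phi(Z_{n+k})-\Phi(Y_s)\big)\,\rmd s-\eta\sum_{k=0}^{j-1}(0,\Delta_{n+k}).
\]
Hence $e_j:=\|Z_{n+j}-Y_{j\eta}\|_2$ satisfies, for $j\le N$,
\[
e_j\le\ell\eta\sum_{k=0}^{j-1}\big(e_k+2Q'\sqrt\eta\big)+\eta\sqrt N\,Q'\le\ell\eta\sum_{k=0}^{j-1}e_k+3\ell\tau Q'\sqrt\eta.
\]
The discrete Gr\"onwall lemma gives $e_N\le3\ell\tau e^{\ell\tau}Q'\sqrt\eta\le\Gamma Q'\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
We recall the argument of~\cite{rrt}. Integration by parts gives $\int\langle\theta,h(\theta)\rangle\,\rmd\pi_\beta=d/\beta$, so $m_2:=\int|\theta|^2\,\rmd\pi_\beta\le(b+d/\beta)/a$. Put $I:=\int e^{-\beta u(\theta)}\rmd\theta$. The differential entropy of $\pi_\beta$ is at most that of the centred isotropic Gaussian with the same second moment:
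\[
\beta\int u\,\rmd\pi_\beta+\log I\le\frac d2\log\frac{2\pi e\,m_2}d.
\]
By Remark~\ref{rmk:tails}, $u$ has a minimizer $\theta^*$. Since $u(\theta)\le\inf u+\frac L2|\theta-\theta^*|^2$, we have $\log I\ge-\beta\inf u+\frac d2\log\frac{2\pi}{\beta L}$. Combining the three bounds proves the claim.
\end{proof}

\end{document}
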